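# Accelerated ε-Uniform Fixed-Budget Pure Exploration in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider policy identification in an episodic tabular MDP when the learner is told only its episode budget. A guarantee is *ε-uniform* if it bounds the probability of an ε-suboptimal output for all ε at once. Kim, Kim and Jun (2026) gave the first instance-dependent guarantee of this kind. We present a polynomial-time algorithm whose guarantee is never worse than theirs, up to logarithmic factors. It holds for every $\varepsilon>0$, adapts to the variance of returns, and improves with the number of near-optimal actions. It is minimax optimal up to logarithmic factors and can be nontrivial with fewer episodes than actions. On some instances it beats every PAC algorithm by a factor nearly equal to the number of actions. We also show that any PAC algorithm can be made fixed-budget and ε-uniform, at the cost of logarithmic factors, a constant factor in the accuracy, and an additive term of order $1/\varepsilon$.

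## 1 Introduction

Policy identification in reinforcement learning is usually studied in the PAC setting. There the learner receives an accuracy $\varepsilon$ and a failure rate $\delta$, and samples until it can certify its answer. In the fixed-budget setting it receives only a number of episodes $B$. The natural goal is then to control the whole tail of the suboptimality of its output. Since no certificate is required, one can also hope to use fewer samples than any PAC algorithm. In bandits this happens when many arms are good (Katz-Samuels and Jamieson, 2020; Zhao et al., 2023).

For MDPs, the best ε-uniform result we know is Theorem 3.3 of Kim et al. (2026). For $\varepsilon$ above a budget-dependent threshold, it gives their algorithm BREA an error exponent of order $B/(\mathcal H_{\rm BREA}(\varepsilon)+S^4A^2H^8/\varepsilon)$, up to logarithms. In the notation of Section 2,

$$\mathcal H_{\rm BREA}(\varepsilon)=H^5\max_h\; C_h^2\sum_{x\text{ at step }h}\frac1{W(x)}\sum_a\Big(\bar\Delta(x,a)\vee\frac{\varepsilon}{W(x)}\Big)^{-2}.\tag{1}$$

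This quantity can exceed the minimax rate by a factor $SH^2$. Kim et al. leave accelerated rates, data-poor guarantees and variance-dependent bounds open. They also point out that converting a PAC algorithm directly gives a guarantee at only one prespecified accuracy or confidence. We address these questions together.

**Contributions.**

- We propose **TOP** (Tournament Of Proposals) and prove an ε-uniform bound that dominates the bound for BREA on every instance (Theorem 3.3). It removes a factor $H^2C_h^2$ for well-separated actions and replaces $H\max_h$ by $\sum_h$. It also depends on variances and decreases with the number of good actions.
- When a fraction $\alpha$ of the actions are good, the same run has error exponent $\tilde\Omega(\alpha\varepsilon^2B/(H^3S))$, with no burn-in. This is optimal up to logarithms and covers budgets $B\ll A$.
- Given any PAC algorithm as a subroutine, one run of TOP matches its instance-dependent sample complexity at all pairs $(\varepsilon,\delta)$ simultaneously, up to the costs stated in Theorem 3.4.

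## 2 Preliminaries

**Finite-horizon MDP.** The unknown MDP $\mathcal M$ has $S$ states, $A\ge2$ actions and horizon $H$. We absorb the step into the state, writing $x=(h,s)$, and call $z=(x,a)$ a *pair*. A visit to $z$ produces a reward $r\sim R_z$ in $[0,1]$ with mean $r(z)$ and, independently, a next state $y\sim P_z$.

We treat the initial distribution as the transition law of an extra pair at step $0$, which has zero reward and is visited in every episode. After step $H$ the process enters a terminal state of value zero. Policies are Markov. We use the usual value functions $V^\pi,Q^\pi,V^*,Q^*$, write $V_0^\pi$ for the expected return, and fix a deterministic policy $\pi^*$ that is optimal at every state.

**Pure exploration with a fixed budget.** After at most $B$ episodes the learner returns a deterministic policy $\hat\pi$. Let $\Delta(\pi)=V_0^*-V_0^\pi$, and call $\pi$ *ε-good* if $\Delta(\pi)\le\varepsilon$. Only $\varepsilon\le H$ is of interest, and we assume this throughout.

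The symbol $\Lambda\geq 1$ denotes a factor $c\log^c(2SAHB)$, where the absolute constant $c$ may change between occurrences. We write $f\lesssim g$ for $f\le\Lambda g$.

**Instance-dependent quantities.** Let $w^\pi(x)$ and $w^\pi(z)$ be visitation probabilities, and let $\Omega$ be the set of all vectors $w^\pi$. This set is convex and contains the occupancy of every history-dependent policy. The *reachability* and *controllability* are

$$W(x)=\max_\pi w^\pi(x),\qquad C_h=\max_\pi\sum_{x\text{ at step }h}\frac{w^\pi(x)}{W(x)}\in[1,S].$$

States with $W(x)=0$ are omitted from sums and maxima.

Let $\Delta(x,a)=V^*(x)-Q^*(x,a)$. Put $\bar\Delta(x,a)=\Delta(x,a)$ for $a\ne\pi^*(x)$, and $\bar\Delta(x,\pi^*(x))=\min_{a\ne\pi^*(x)}\Delta(x,a)$. For an accuracy $\varepsilon$ and a state $x$ at step $h$, define

$$\varepsilon_x=\frac{\varepsilon}{8HC_hW(x)},\qquad \gamma(x,a)=\begin{cases}\bar\Delta(x,a)&\text{if }\bar\Delta(x,a)>\varepsilon/W(x),\\ \varepsilon_x&\text{otherwise.}\end{cases}$$

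Call $a$ *good at $x$* if $\Delta(x,a)\le\varepsilon_x$, and let $g(x)\ge1$ count these actions. Let $\sigma^2(x)\le H^2/4$ be the largest variance of the return from $x$ under a deterministic policy. Our gap complexity $\mathcal G(\varepsilon)$ is defined by

$$T(x)=\frac{\sigma^2(x)}{W(x)}\sum_a\gamma(x,a)^{-2},\qquad T^*=\max_x\frac{T(x)}{g(x)},\qquad \mathcal G(\varepsilon)=\sum_x\min\{T(x),T^*\}.\tag{2}$$

Let $\alpha(\varepsilon)\ge1/A$ be the largest ratio $g/A$ such that some $(\varepsilon/100)$-good policy plays uniformly over $g$ actions at each state. Finally, put $K=S^3AH^5$.

## 3 The TOP Algorithm

A learner tuned to a small accuracy spends its budget on a few long runs, so it has low confidence even at coarse accuracies. A learner tuned to high confidence never reaches small accuracies. We therefore generate candidate policies at every scale and select among them.

Selection is the main difficulty. Voting fails because good policies need not agree. Monte Carlo evaluation can cost $H^2/\varepsilon^2$ episodes, which may be much more than the instance-dependent complexity. We instead use comparisons based on experimental design, and show that they cost essentially no more than finding the candidates.

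### 3.1 Comparing two policies

For deterministic policies $\pi,\pi'$, define

$$f_z(r,y)=w^\pi(z)\big(r+V^\pi(y)\big)-w^{\pi'}(z)\big(r+V^{\pi'}(y)\big).\tag{3}$$

Let $v(z)$ be the variance of $f_z$ under $R_z\otimes P_z$. With the convention $0/0=0$, put

$$\mathcal V(\lambda)=\sum_z\frac{v(z)}{\lambda(z)},\qquad \mathcal V^*(\pi,\pi')=\inf_{\lambda\in\Omega}\mathcal V(\lambda).$$

Algorithm 1 uses a reward-free routine EXPLORE$(k)$, described in Appendix C.1. In $k$ episodes it builds a substochastic model whose occupancies $\underline w^\mu$ approximate $w^\mu$ within a factor two, plus a known error $\eta_k\lesssim S^2AH^3/k$.

> **Algorithm 1: DESIGN and DUEL**
>
> **function** DESIGN$(\pi,\pi',k)$
> 1. Call EXPLORE$(k)$.
> 2. Run each $\mu\in\{\pi,\pi'\}$ for $k$ episodes. Let $\hat w^\mu(z)$ be the visit frequency, and $\hat V^\mu(y)$ the mean observed return from $y$ (zero if $y$ is unvisited). Substitute these in (3) to obtain $\hat f_z$.
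> 3. Run each of $\pi,\pi'$ for $k$ more episodes. Let $\hat v(z)$ be the unbiased sample variance of $\hat f_z$ over the new visits to $z$ (zero if there are fewer than two).
> 4. Return a policy $\mu$ that minimizes $\sum_z\hat v(z)/(\underline w^\mu(z)+\underline w^\pi(z)+\underline w^{\pi'}(z)+\eta_k)$ within a factor two.
>
> **function** DUEL$(\pi,\pi',n)$
> 1. Let $q\geq1$ be the largest power of two with $8q(1+\lfloor\log_2n\rfloor)\le n$. If there is none, return $\pi$.
> 2. For each $k=1,2,4,\dots,q$, make $q/k$ independent calls to DESIGN$(\pi,\pi',k)$.
> 3. Collect *evaluation episodes*. Run each policy returned with parameter $k$ for $k$ episodes, and run each of $\pi,\pi'$ for $q$ episodes.
> 4. Let $\tilde F$ be the mean return of $\pi$ minus that of $\pi'$ in line 3. Let $\hat F$ be $V_0^\pi-V_0^{\pi'}$ in the empirical MDP of all evaluation episodes, completed arbitrarily at unvisited pairs.
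> 5. Use $\tilde F$ if $|\tilde F|>H^2/K$, and $\hat F$ otherwise. Return $\pi$ if this number is positive, and $\pi'$ if not.

**Theorem 3.1.** *Let $u=|V_0^\pi-V_0^{\pi'}|>0$ and $n\le B$. Then DUEL uses at most $n$ episodes. It returns the worse policy with probability at most $\exp(1-n/(\Lambda\mathcal D))$, where*

$$\mathcal D=\min\Big\{\frac{H^2}{u^2},\ \frac{\mathcal V^*(\pi,\pi')}{u^2}+\frac Ku\Big\}.$$

The proof is in Appendix C.

### 3.2 Knockout selection

A *proposer* takes a budget $n$, uses at most $n$ episodes, and returns a deterministic policy. Any procedure becomes a proposer if we stop it at $n$ episodes and return an arbitrary policy when it has not finished. Fix a list of $p\le\Lambda$ proposers.

> **Algorithm 2: Knockout selection**
>
> Let $J\geq0$ be the largest integer with $(2p+1)(J+1)2^J\le B$. Return NODE$(J)$, or any policy if there is no such $J$.
>
> **function** NODE$(j)$
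> 1. Run every proposer with budget $2^j$, and list the outputs.
> 2. If $j\ge1$, add the outputs of two independent calls to NODE$(j-1)$.
> 3. Make the first listed policy the incumbent. For each other listed policy $\pi$, replace the incumbent by DUEL$(\text{incumbent},\pi,2^j)$.
> 4. Return the incumbent.

The cost of selection is measured by

$$\rho(\varepsilon)=\max_{\pi,\pi'\text{ deterministic}}\frac{\mathcal V^*(\pi,\pi')}{(\Delta(\pi)+\Delta(\pi')+\varepsilon)^2},\qquad\kappa(\varepsilon)=\min\Big\{\frac{H^2}{\varepsilon^2},\ \rho(\varepsilon)+\frac K\varepsilon\Big\}.$$

**Theorem 3.2.** *Algorithm 2 uses at most $B$ episodes. Let $\varepsilon>0$, $N\ge1$ and $\ell\ge2$. Suppose some proposer returns an $(\varepsilon/2)$-good policy with probability at least $1-e^{-\ell}$ whenever its budget lies in $[N,B]$. Then*

$$\mathbb P(\Delta(\hat\pi)>\varepsilon)\le\exp\Big(\ell-\frac{\ell B}{\Lambda\,(N+\ell\kappa(\varepsilon))}\Big).$$

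The proof is in Appendix D. The successful proposer may depend on $\varepsilon$, and it need not certify its output. This is what permits acceleration.

### 3.3 Overview of the TOP algorithm

TOP runs the knockout on two families of proposers. The first follows the backward structure of Wagenmaker et al. (2022) and Kim et al. (2026). When a state turns out to be expensive, it falls back on random subsets of the actions. The second runs the regret minimizer MVP (Zhang et al., 2024) on a random sub-MDP.

> **Algorithm 3: Tournament Of Proposals (TOP)**
>
> Run Algorithm 2 with the proposers BACKWARD$(\beta,\tau)$ and SUBSAMPLE$(m)$. Here $\beta\in[1/(80B),H]$ and $\tau,m\in[1,B]$ range over integer powers of two.
>
> **function** BACKWARD$(\beta,\tau)$
> 1. Set $\eta=\beta/(SH^2)$, and call EXPLORE$(k)$ with the least $k$ such that $\eta_k\le\eta$.
> 2. Let $\hat W(x)=\max_\mu\underline w^\mu(x)$, attained by $\mu_x$. Call $x$ *relevant* if $\hat W(x)\ge\eta$.
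> 3. Set $\hat C_h=1+\max_\mu\sum_x\underline w^\mu(x)/\hat W(x)$, summing over the relevant states at step $h$. For these states set $\hat\varepsilon_x=\beta/(H\hat C_h\hat W(x))$.
> 4. Initialize a deterministic policy $\pi$ arbitrarily. For $h=H,\dots,1$ and each relevant $x$ at step $h$:
>    - Give each action an independent uniform mark in $[0,1]$. Let $U_j$ be the set of actions with mark at most $2^{-j}$.
>    - For $j=0,\dots,\lceil\log_2A\rceil$ with $U_j\neq\emptyset$, run RACE$(x,U_j)$ for at most $\tau$ episodes. As soon as a race finishes, set $\pi(x)$ to its winner and move to the next state.
> 5. Return $\pi$.
>
> **function** RACE$(x,U)$
> 1. In round $i=1,2,\dots$, draw one return from $x$ for each surviving $a\in U$. To do so, run $\mu_x$ until an episode reaches $x$, play $a$, and then follow $\pi$.
> 2. For $i\ge2$, let $c_i$ be the radius in (7). Remove every action whose empirical mean is more than $2c_i$ below the leader's.
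> 3. Return the leader once it is the only survivor or $2c_i\le\hat\varepsilon_x$.
>
> **function** SUBSAMPLE$(m)$
> 1. At each state, independently draw $m$ actions uniformly with replacement.
> 2. Run MVP with these actions for the whole budget. Return the policy of a uniformly random episode.

Our main result is proved in Appendix E.

**Theorem 3.3.** *TOP uses at most $B$ episodes and runs in time polynomial in $S,A,H,B$. For every MDP, every $B\ge1$ and every $\varepsilon>0$,*

$$\mathbb P\big(V_0^*-V_0^{\hat\pi}>\varepsilon\big)\le\exp\Big(1-\frac{B}{\Lambda\,\mathcal H(\varepsilon)}\Big),\qquad \mathcal H(\varepsilon)=\min\Big\{\mathcal G(\varepsilon)+\frac{S^3AH^5}{\varepsilon},\ \frac{H^3S}{\alpha(\varepsilon)\,\varepsilon^2}\Big\}.$$

**Remark 1 (comparison with BREA).** We have $\gamma(x,a)\ge(\bar\Delta(x,a)\vee\varepsilon/W(x))/(8HC_h)$ and $\sigma^2(x)\le H^2/4$. Hence, on every instance,

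$$\mathcal G(\varepsilon)\le\sum_xT(x)\le16\,\mathcal H_{\rm BREA}(\varepsilon).$$

The additive term is also smaller, and there is no threshold on $\varepsilon$. For a pair with $\bar\Delta(x,a)>\varepsilon/W(x)$, the per-step coefficient $H^4C_h^2$ becomes $\sigma^2(x)$. The factor $H\max_h$, which Kim et al. (Remark 5) attribute to the fixed-budget setting itself, becomes a sum over steps. With uniform transitions and small gaps, (1) equals $H^5S^2A/\varepsilon^2$, whereas $\mathcal H(\varepsilon)\le H^3SA/\varepsilon^2$ always.

**Remark 2 (minimax optimality and the data-poor regime).** For a given $\alpha(\varepsilon)$, the second bound depends on $A$ only logarithmically. It can therefore be nontrivial when $B\ll A$.

It is also optimal up to logarithms. Let $A_0\ge2$, $S=3+(A_0^d-1)/(A_0-1)\ge6$ for an integer $d$, $H\ge\max\{4,3d\}$, $\varepsilon\le H/48$ and $\delta\le1/16$. Domingues et al. (2021, Theorem 7) show that error probability $\delta$ on all MDPs with $A_0$ actions requires $\Omega(H^3SA_0\varepsilon^{-2}\log(1/\delta))$ episodes. Copying each action equally often does not change the learning problem, and it gives MDPs with $\alpha(\varepsilon)\ge1/A_0$.

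**Remark 3 (acceleration).** Appendix E.4 gives two examples.

- In the first, $\mathcal H(\varepsilon)=O(S/\varepsilon^2)$, while every PAC algorithm needs $\Omega(SA\varepsilon^{-2}\log(1/\delta))$ episodes.
- The second shows that no algorithm can achieve the bound with $\sum_xT(x)/g(x)$ in place of $\mathcal G(\varepsilon)$. This explains the common cap $T^*$ in (2).

### 3.4 Incorporating a PAC algorithm

Certifying a policy already costs as much as selection. This follows from a two-point bound.

**Proposition 4.** *Suppose $\rho(\varepsilon)\ge1200K/\varepsilon$. For every learner and every integer $N\geq1$, there are MDPs $\mathcal M_+$ and $\mathcal M_-$ with the following properties.*

1. *Their reward and transition laws have densities within $48SH^2/(\varepsilon\rho(\varepsilon))$ of one with respect to those of $\mathcal M$.*
2. *No policy is ε-good in both.*
3. *The laws of the first $N$ episodes satisfy $\mathrm{KL}(\mathbb P_{\mathcal M}\|\mathbb P_{\mathcal M_\pm})\le32N/\rho(\varepsilon)$.*

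Let $\mathsf A$ be a PAC algorithm. That is, on input $(\varepsilon',\delta')$, the probability that it stops with a policy that is not $\varepsilon'$-good is at most $\delta'$. We need this only on MDPs whose laws have the same null sets as those of $\mathcal M$.

Let $N_{\mathsf A}(\varepsilon,\delta)$ be the least integer $N\geq1$ with the following property. For all $\varepsilon'\in[\varepsilon/4,\varepsilon/2]$ and $\delta'\in[\delta,e^{-4}]$, the run $\mathsf A(\varepsilon',\delta')$ on $\mathcal M$ stops within $N$ episodes with probability at least $1-\delta'$.

**Theorem 3.4.** *Add to TOP the proposers $\mathsf A(\varepsilon',e^{-\ell})$, for powers of two $\varepsilon'\in[1/(4B),H]$ and $\ell\in[4,B]$. The error bound of Theorem 3.3 still holds. Moreover, for all $\varepsilon>0$ and $\delta\le e^{-4}$, we have $\mathbb P(\Delta(\hat\pi)>\varepsilon)\le\delta$ whenever*

$$B\ge\Lambda\Big(\min\Big\{N_{\mathsf A}(\varepsilon,\delta),\ N_{\mathsf A}(\varepsilon,e^{-4})\log\frac1\delta\Big\}+\frac K\varepsilon\log\frac1\delta\Big).$$

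Both proofs are in Appendix F.

**Remark 5.** Taking $\mathsf A$ to be MOCA (Wagenmaker et al., 2022) makes its gap-visitation bound ε-uniform. Theorem 3.4 of Kim et al. obtains a similar bound, but needs $\varepsilon$ as input and has $H\max_h$ in place of $\sum_h$. The policy-based bounds of Wagenmaker and Jamieson (2022), Al-Marjani et al. (2023a) and Narang et al. (2024) transfer in the same way, at the computational cost of those algorithms.

## 4 Conclusion

In tabular MDPs, an ε-uniform fixed-budget guarantee costs essentially no more than a PAC guarantee, and it can cost much less when good actions are plentiful. We have not optimized the logarithmic factors or the additive term $K/\varepsilon$. Nor do we claim that $\mathcal H(\varepsilon)$ is optimal on every instance. Characterizing the instance-wise cost of finding a good policy without certifying it remains open.

## References

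- Al-Marjani, Tirinzoni and Kaufmann (2023a). Active coverage for PAC reinforcement learning. COLT.
- Al-Marjani, Tirinzoni and Kaufmann (2023b). Towards instance-optimality in online PAC reinforcement learning. arXiv:2311.05638.
- Balagopalan, Li, Zhao, Nguyen, Daitche, Nassif and Jun (2026). Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972.
- Domingues, Ménard, Kaufmann and Valko (2021). Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT.
- Feige, Raghavan, Peleg and Upfal (1994). Computing with noisy information. SIAM J. Comput.
- Hu, Hu and Zhou (2026). Optimal data acquisition for reinforcement learning: a large deviations perspective. arXiv:2605.28675.
- Jin, Kakade, Krishnamurthy and Liu (2020). Sample-efficient reinforcement learning of undercomplete POMDPs. NeurIPS.
- Jourdan, Degenne and Kaufmann (2023). An ε-best-arm identification algorithm for fixed-confidence and beyond. NeurIPS.
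- Karnin, Koren and Somekh (2013). Almost optimal exploration in multi-armed bandits. ICML.
- Katz-Samuels and Jamieson (2020). The true sample complexity of identifying good arms. AISTATS.
- Kim, Kim and Jun (2026). Instance-dependent fixed-budget pure exploration in reinforcement learning. ICLR.
- Li, Nguyen and Jun (2026). ε-good action identification in fixed-budget Monte Carlo tree search. arXiv:2605.11324.
- Maurer and Pontil (2009). Empirical Bernstein bounds and sample variance penalization. COLT.
- Ménard, Domingues, Jonsson, Kaufmann, Leurent and Valko (2021). Fast active learning for pure exploration in reinforcement learning. ICML.
- Mnih, Szepesvári and Audibert (2008). Empirical Bernstein stopping. ICML.
- Narang, Wagenmaker, Ratliff and Jamieson (2024). Sample complexity reduction via policy difference estimation in tabular reinforcement learning. NeurIPS.
- Qiao, Yin, Min and Wang (2022). Sample-efficient reinforcement learning with loglog(T) switching cost. ICML.
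- Wagenmaker and Jamieson (2022). Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. NeurIPS.
- Wagenmaker, Simchowitz and Jamieson (2022). Beyond no regret: instance-dependent PAC reinforcement learning. COLT.
- Yin and Wang (2020). Asymptotically efficient off-policy evaluation for tabular reinforcement learning. AISTATS.
- Zhang, Chen, Lee and Du (2024). Settling the sample complexity of online reinforcement learning. COLT; arXiv:2307.13586.
- Zhao, Stephens, Szepesvári and Jun (2023). Revisiting simple regret: fast rates for returning a good arm. ICML.

---

**Notation.** Let $\iota=c_0\log(2SAHB)$ for a sufficiently large absolute constant $c_0$. We absorb polynomial prefactors into $\Lambda$ using

$$\min\{1,e^{c-t}\}\le e^{1-t/c}\qquad(c\ge1,\ t\ge0).\tag{4}$$

For two deterministic policies $\pi,\pi'$, put $\lambda_0=w^\pi+w^{\pi'}$, $Z=\{z:\lambda_0(z)>0\}$ and $\psi_z=f_z-\mathbb Ef_z$. Then $|Z|\le3SH$, and $f_z$ takes values in an interval of length $H\lambda_0(z)$. We write $\mathrm{Var}_z$ for variance under $R_z\otimes P_z$.

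## A Related Work

**Fixed-budget pure exploration.** Zhao et al. (2023) proved accelerated ε-uniform bounds for Sequential Halving (Karnin et al., 2013). Jourdan et al. (2023) also give bandit guarantees at every accuracy. Our use of random action subsets comes from Katz-Samuels and Jamieson (2020) and Zhao et al. Beyond bandits, Li et al. (2026) treat ε-agnostic identification in max-min trees, and Hu et al. (2026) study fixed-budget RL through large deviations. The closest work is Kim et al. (2026), from which we take $C_h$ and the form of the tolerance $\varepsilon_x$. Our proofs do not use their theorems.

**Conversions and boosting.** Balagopalan et al. (2026) convert fixed-confidence algorithms to fixed-budget ones by trying a doubly exponential grid of failure rates, as we do. Their theorem concerns a unique best arm, so it does not have to reconcile different accuracies. Repetition followed by Monte Carlo evaluation is a standard way to boost confidence at one known $\varepsilon$ (e.g., Jin et al., 2020, Appendix E.3). Knockout tournaments with longer matches in later rounds appear in Feige et al. (1994).

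**Instance-dependent PAC RL and estimation.** Experimental design over occupancies is used by Wagenmaker and Jamieson (2022), and policy differences by Narang et al. (2024). Proposition 4 is related to the lower bound of Al-Marjani et al. (2023b). The step-by-step martingale in Appendix C.3 follows Yin and Wang (2020). EXPLORE combines the absorbing model of Qiao et al. (2022) with bonuses of order $1/n$, as in Ménard et al. (2021). RACE is an empirical Bernstein race (Mnih et al., 2008). The error propagation in Appendix E.1 adapts Lemma B.1 of Wagenmaker et al. (2022).

## B Properties of MDPs

We use two standard identities. The performance difference lemma gives $\Delta(\pi)=\sum_{x,a}w^\pi(x,a)\Delta(x,a)$. The law of total variance says that $\sum_zw^\pi(z)\mathrm{Var}_z(r+V^\pi(y))$ is the variance of the return, which is at most $H^2/4$. Applying $\mathrm{Var}(X-Y)\le2\mathrm{Var}X+2\mathrm{Var}Y$ to (3) therefore gives

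$$\mathcal V^*(\pi,\pi')\le\mathcal V(\lambda_0/2)\le2H^2.\tag{5}$$

**Lemma 6.** *Let $\mathcal M'$ be another MDP, with its quantities marked by primes, and let $\mu$ be any policy. Put*

$$d_z=\max\big\{|r'(z)-r(z)|,\ \|\sqrt{P'_z}-\sqrt{P_z}\|_2\big\},\qquad\xi^\mu(z)=r'(z)-r(z)+(P_z'-P_z)V^\mu.$$

*Then*

$$\Big|V_0'^{\mu}-V_0^\mu-\sum_zw^\mu(z)\xi^\mu(z)\Big|\le3H^3\sum_zw^\mu(z)d_z^2.$$

*Proof.* Drop the superscript $\mu$. Telescoping the Bellman equation gives $V_0'-V_0=\sum_zw'(z)\xi(z)$. So we must bound $\sum_z|w'(z)-w(z)||\xi(z)|$. The total variation distance between $P_z'$ and $P_z$ is at most $d_z$, and hence $|\xi(z)|\le H\min\{1,d_z\}$.

Let $\theta_h$ be the sum of $w(z)d_z^2$ over step $h$, and let $\theta=\sum_{h=0}^H\theta_h$. Let $E_h$ be the Euclidean distance between $\sqrt{w'}$ and $\sqrt w$ on the pairs at step $h$, so $E_0=0$.

Consider the intermediate distribution obtained by moving $w$ one step forward with $P'$. The triangle inequality and data processing for Hellinger distance give $E_{h+1}\le E_h+\sqrt{\theta_h}$. Thus $E_h\le\sqrt{H\theta}$.

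Finally, $|w'-w|\le(\sqrt{w'}-\sqrt w)^2+2\sqrt w\,|\sqrt{w'}-\sqrt w|$. By Cauchy–Schwarz, step $h$ contributes at most $HE_h^2+2HE_h\sqrt{\theta_h}$. The sum over $h=1,\dots,H$ is at most $H^3\theta+2H^2\theta$. ∎

## C Analysis of DUEL

### C.1 Analysis of EXPLORE

Put $\phi=1/(16H)$ and $m_0=\lceil144H^2\iota\rceil$. Let $N_t(z)$ and $N_t(z,y)$ count the visits and transitions before episode $t$. Call a transition *known* if $N_t(z,y)\ge m_0$. Set

$$\underline P_t(y|z)=\frac{1-\phi}{1+\phi}\cdot\frac{N_t(z,y)}{N_t(z)}$$

for known transitions, and zero otherwise. Missing mass ends the episode in this model. Denote its occupancies by $\underline w_t^\mu$.

In episode $t$, EXPLORE plays a policy $\mu_t$ that maximizes $\sum_z\underline w_t^\mu(z)b_t(z)$, where $b_t(z)=\min\{1,2Sm_0/N_t(z)\}$. After $k$ episodes it returns $\underline P_{k+1}$.

**Lemma 7.** *Let $k\le B$ and $\eta_k=c_1S^2AH^3\iota^2/k$, for a large absolute constant $c_1$. With probability at least $0.99$, all policies $\mu$ and steps $h$ satisfy*

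$$\underline w^\mu\le w^\mu,\qquad\sum_{z\text{ at step }h}\big(w^\mu(z)-2\underline w^\mu(z)\big)_+\le\eta_k.$$

*The same then holds with states in place of pairs.*

*Proof.* By Bernstein's inequality and a union bound, with probability at least $0.995$ all $t,z,y$ satisfy

$$|N_t(z,y)-N_t(z)P_z(y)|\le\sqrt{2N_t(z)P_z(y)\iota}+\iota\le\phi N_t(z)P_z(y)+\phi m_0.$$

On this event, known transitions satisfy $(1-\frac1{4H})P_z(y)\le\underline P_t(y|z)\le P_z(y)$. Unknown transitions satisfy $N_t(z)P_z(y)\le2m_0$, so their total probability at $z$ is at most $b_t(z)$.

Let $w_t^{\dagger\mu}(z)$ be the true probability of reaching $z$ using only known transitions. Multiplying the bounds along trajectories gives $\frac12w_t^{\dagger\mu}\le\underline w_t^\mu\le w_t^{\dagger\mu}\le w^\mu$.

Let $p_t$ be the largest probability, over policies, of using an unknown transition. Decomposing at the first such transition gives

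$$p_t\le\max_\mu\sum_zw_t^{\dagger\mu}(z)b_t(z)\le2\sum_z\underline w_t^{\mu_t}(z)b_t(z)\le2\sum_zw^{\mu_t}(z)b_t(z).$$

The expectation of $\sum_{t\le k}\sum_zw^{\mu_t}(z)b_t(z)$ is the expected total bonus collected. Each pair contributes at most $1+2Sm_0(1+\log k)$ to that total. By Markov's inequality, the sum is $O(S^2AH^3\iota^2)$ with probability at least $0.995$.

Since $p_t$ is nonincreasing, $p_{k+1}\le\eta_k$ on both events. Finally, $w^\mu-2\underline w^\mu\le w^\mu-w_{k+1}^{\dagger\mu}$. The right side is nonnegative and sums to at most $p_{k+1}$ on each step. ∎

### C.2 Analysis of DESIGN

**Lemma 8.** *DESIGN uses $5k$ episodes. With probability at least $1/2$, its output $\hat\mu$ satisfies $\mathcal V(w^{\hat\mu}+\lambda_0)\le64\mathcal V^*+\Lambda K^2/k$.*

*Proof.* Write $\eta=\eta_k\ge1/k$. We first show that

$$\mathcal E:=\sum_{z\in Z}\frac{(\sqrt{\hat v(z)}-\sqrt{v(z)})^2}{\lambda_0(z)+\eta}\quad\text{satisfies}\quad\mathbb E\,\mathcal E=O(SH^3/k).$$

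We use the following fact. If $N$ is a sum of independent Bernoulli variables, then $\mathbb E\frac1{N+1}=\int_0^1\mathbb Et^N\,dt\le1/\mathbb EN$.

*Error from line 2.* Let $\tilde v(z)=\mathrm{Var}_z(\hat f_z)$. Standard deviation is a seminorm, so

$$(\sqrt{\tilde v(z)}-\sqrt{v(z)})^2\le4\sum_{\mu\in\{\pi,\pi'\}}\Big[H^2(\hat w^\mu(z)-w^\mu(z))^2+w^\mu(z)^2P_z(\hat V^\mu-V^\mu)^2\Big].$$

We have $\mathbb E(\hat w^\mu(z)-w^\mu(z))^2\le w^\mu(z)/k$. Given $N$ visits to $y$, the mean squared error of $\hat V^\mu(y)$ is at most $H^2/(N+1)$. Hence

$$\mathbb E\sum_zw^\mu(z)P_z(\hat V^\mu-V^\mu)^2=\sum_yw^\mu(y)\,\mathbb E(\hat V^\mu(y)-V^\mu(y))^2\le SH^3/k.$$

Dividing by $\lambda_0(z)\ge w^\mu(z)$ and summing over $Z$, this error contributes $O(SH^3/k)$.

*Error from line 3.* Condition on line 2 and on the number $N$ of new visits to $z$. The range of $\hat f_z$ has length at most $R=H(\hat w^\pi(z)+\hat w^{\pi'}(z))$.

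For $N\ge2$, the variance of a sample variance is at most $2/N$ times the fourth central moment. Here this gives $\mathrm{Var}(\hat v)\le2R^2\tilde v/N$. If $\tilde v>0$, then $(\sqrt{\hat v}-\sqrt{\tilde v})^2\le(\hat v-\tilde v)^2/\tilde v$, so the conditional mean of $(\sqrt{\hat v}-\sqrt{\tilde v})^2$ is at most $3R^2/(N+1)$. This bound is immediate if $N\le1$ or $\tilde v=0$.

Since $\mathbb EN=k\lambda_0(z)$ and $\mathbb ER^2\le H^2\lambda_0(z)(\lambda_0(z)+\eta)$, each pair contributes $O(H^2/k)$. This proves the bound on $\mathbb E\,\mathcal E$.

*The optimization.* With probability at least $1/2$, the conclusion of Lemma 7 holds and $\mathcal E=O(SH^3/k)$. Let $\underline d^\mu$ be the denominator in line 4, and let $d^\mu=w^\mu+\lambda_0+\eta$. Then $\underline d^\mu\le d^\mu\le4\underline d^\mu$. Outside $Z$, both $v$ and $\hat v$ vanish. For any $\mu$,

$$\sum_z\frac v{d^{\hat\mu}}\le2\sum_z\frac{\hat v}{\underline d^{\hat\mu}}+2\mathcal E\le16\sum_z\frac{\hat v}{d^\mu}+2\mathcal E\le32\mathcal V(w^\mu)+34\mathcal E.$$

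If $\lambda_0(z)\ge\eta$, then $w^{\hat\mu}(z)+\lambda_0(z)\ge d^{\hat\mu}(z)/2$. Otherwise $v(z)/\lambda_0(z)\le H^2\eta$. Therefore

$$\mathcal V(w^{\hat\mu}+\lambda_0)\le64\mathcal V^*+68\mathcal E+3SH^3\eta,$$

which implies the lemma. ∎

### C.3 Proof of Theorem 3.1

Each scale $k$ uses $6q$ episodes, and $\pi,\pi'$ use $2q$ more, so the budget is respected. If $q$ does not exist, then $n$ is bounded by a constant, and the claim is trivial because $\mathcal D\ge1$. Otherwise $n\lesssim q$.

Let $F=V_0^\pi-V_0^{\pi'}$. We claim that for every $0<L\le q$, with probability at least $1-e^{\iota-L/8}$,

$$|\hat F-F|\lesssim\sqrt{\mathcal V^*L/q}+KL/q.\tag{6}$$

We may assume $L\ge\iota$.

*The design.* Choose the scale $k$ with $L\le q/k<2L$. By Hoeffding's inequality, at least a quarter of the calls at this scale satisfy Lemma 8, except with probability $e^{-L/8}$. Condition on all outputs of DESIGN, and assume this event.

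The evaluation episodes are now independent. Let $N(z)$ be their visit counts, with means $\bar N(z)\ge q\lambda_0(z)$. If $\bar w$ is the average occupancy of the successful outputs at scale $k$, then $\bar N\ge\frac q4(\bar w+\lambda_0)$. By convexity of $\mathcal V$,

$$\mathcal V(\bar N)\lesssim\mathcal V^*/q+K^2L/q^2.$$

Call $z\in Z$ *heavy* if $q\lambda_0(z)\ge8L$, and *light* otherwise. By Chernoff's bound, every heavy pair has $N(z)\ge\bar N(z)/2$, except with probability $|Z|e^{-L}$.

*The remainder.* Apply Lemma 6 to $\pi$ and $\pi'$, with $\mathcal M'$ the empirical MDP. Given $N(z)=N\ge1$, the outcomes at $z$ are i.i.d. The method of types gives $\mathbb P(\mathrm{KL}(P_z'\|P_z)\ge t)\le(N+1)^Se^{-Nt}$, and KL dominates squared Hellinger distance. Together with Hoeffding's inequality for the rewards, this gives $d_z^2\le2SL/N$, except with probability $3e^{-L}$.

Thus $\lambda_0(z)d_z^2\le4SL/q$ for heavy pairs. For light pairs, $d_z^2\le2$ gives $\lambda_0(z)d_z^2\le16L/q$. The two remainders in Lemma 6 therefore total $O(S^2H^4L/q)$.

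*The linear term.* The contribution of $z$ is $w^\pi(z)\xi^\pi(z)-w^{\pi'}(z)\xi^{\pi'}(z)$. Its magnitude is at most $H\lambda_0(z)$, so the light pairs contribute $O(SH^2L/q)$ in total. For a visited pair, the contribution equals the sample mean of $\psi_z$.

Reveal the evaluation episodes one step at a time. At each step, first reveal all actions, and then reveal the outcomes one by one. The count $N(z)$ is then known before any outcome at $z$. Hence the variables

$$\mathbf 1\{N(z)\ge\bar N(z)/2\}\,\psi_z(r,y)/N(z),$$

taken over all visits to heavy pairs, are martingale differences. They are bounded by $2H/q$, and their conditional variances sum to at most $2\mathcal V(\bar N)$. By Freedman's inequality, their sum has magnitude at most $2\sqrt{\mathcal V(\bar N)L}+2HL/q$, except with probability $2e^{-L}$. Adding the bounds and the failure probabilities proves (6).

*The decision.* Suppose $F=u$; the case $F=-u$ is symmetric. Put $\mathcal D_1=\mathcal V^*/u^2+K/u\geq1$ and $u_0=H^2/K$. Taking $L=q/(\Lambda\mathcal D_1)$ in (6), with $\Lambda$ large enough, gives

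$$\mathbb P(\hat F\le0)\le\exp\big(\iota-q/(\Lambda\mathcal D_1)\big).$$

Hoeffding's inequality gives $\mathbb P(\tilde F<-u_0)\le e^{-q(u+u_0)^2/H^2}\le e^{-4qu/K}$. An error requires one of these two events. By (4), the theorem holds with $\mathcal D_1$ in place of $\mathcal D$.

It remains to prove the bound with $H^2/u^2$. If $u<2u_0$, then (5) gives $\mathcal D_1\le4H^2/u^2$. If $u\ge2u_0$, an error requires $\tilde F\le u/2$, which has probability at most $e^{-qu^2/(4H^2)}$. ∎

## D Analysis of Knockout Selection

*Proof of Theorem 3.2.* There are $2^{J-j}$ nodes at level $j$. Each uses at most $(2p+1)2^j$ episodes outside its recursive calls, so the total is at most $B$. If $J$ does not exist, the error bound is trivial. Otherwise $B\lesssim2^J$.

Put $\zeta=\varepsilon/(2(p+1)(J+1))$. Say that a duel *fails* if its better contestant is ε-good and its output is worse than that contestant by more than $\zeta$.

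A duel that can fail has $u>\zeta$ and $\Delta(\pi)+\Delta(\pi')+\varepsilon\le3\varepsilon+u$. Hence $\mathcal D\le16(\varepsilon/\zeta)^2\kappa(\varepsilon)$. Apply Theorem 3.1 conditionally on the contestants, take a union bound, and use (4). For some $\kappa'=\Lambda\kappa(\varepsilon)$, the probability that a duel fails in a given node of level $j$ is at most $e^{1-2^j/\kappa'}$.

Let $\varepsilon^{(j)}=\varepsilon/2+(j+1)(p+1)\zeta$, so that $\varepsilon^{(-1)}=\varepsilon/2$ and $\varepsilon^{(J)}=\varepsilon$. Suppose a node of level $j$ lists an $\varepsilon^{(j-1)}$-good policy and none of its duels fails. Then its output is $\varepsilon^{(j)}$-good, because it holds at most $p+1$ duels.

Let $b_j$ be the probability that NODE$(j)$ is not $\varepsilon^{(j)}$-good. Independence of the two children and the hypothesis on the proposer give, respectively,

$$b_j\le b_{j-1}^2+e^{1-2^j/\kappa'}\quad(j\ge1),\qquad b_j\le e^{-\ell}+e^{1-2^j/\kappa'}\quad(2^j\ge N).$$

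Let $j_0$ be the least integer with $2^{j_0}\ge\max\{N,3\ell\kappa'\}$. If $j_0>J$, then $B\lesssim N+\ell\kappa(\varepsilon)$ and the theorem is trivial. Otherwise we claim that

$$b_{j_0+i}\le\tfrac12e^{-\ell2^i/2}\qquad(0\le i\le J-j_0).$$

Since $\ell\geq2$, the duel term at level $j_0+i$ is at most $e^{1-3\ell2^i}\le e^{-4}e^{-\ell2^i/2}$. The case $i=0$ follows from the second inequality and $e^{-1}+e^{-4}<1/2$. The induction step follows from the first inequality and $1/4+e^{-4}<1/2$. Taking $i=J-j_0$ proves the theorem. ∎

## E Proof of Theorem 3.3

We may assume $\varepsilon\ge1/B$, since otherwise $\mathcal H(\varepsilon)>B$ and the bound is trivial.

The radius used by RACE is

$$c_i=\hat\sigma_i\sqrt{2\iota/i}+\frac{7H\iota}{3(i-1)},\tag{7}$$

where $\hat\sigma_i^2$ is the largest sample variance among the surviving actions. Theorems 4 and 10 of Maurer and Pontil (2009) give the following for $i\ge2$ i.i.d. samples in $[0,H]$. Except with probability $O(e^{-\iota})$, the error of their mean is at most (7), evaluated at their own sample variance. On the same event, their sample standard deviation exceeds the true one by at most $H\sqrt{2\iota/(i-1)}$.

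We also need the inequality

$$\max_a\gamma(x,a)^{-2}\le\frac1{g(x)}\sum_a\gamma(x,a)^{-2}.\tag{8}$$

It is clear if $g(x)=1$. If $g(x)\ge2$, every good action has $\gamma(x,a)=\varepsilon_x$, which is the smallest possible value.

### E.1 The backward proposer

**Lemma 9.** *Some proposer BACKWARD$(\beta,\tau)$ satisfies the hypothesis of Theorem 3.2 with $\ell=2$ and $N\lesssim\mathcal G(\varepsilon)+K/\varepsilon$.*

*Proof.* Put $R=SAH^2/\varepsilon$. Choose $\beta\in(\varepsilon/80,\varepsilon/40]$, and let $\tau$ be the least power of two above $\Lambda(T^*+R)$, with $\Lambda$ large enough. EXPLORE uses $k\lesssim K/\varepsilon$ episodes. Since $T^*\le\mathcal G(\varepsilon)$, we may take $N\ge\max\{k,\tau\}$. The hypothesis is vacuous if $N>B$, so assume $k,\tau\le B$.

*Reachability.* Assume the event of Lemma 7. Relevant states satisfy $\hat W\le W\le3\hat W$, and the other states satisfy $W<3\eta$. Thus $\hat C_h\le4C_h$ and $\hat\varepsilon_x\ge\varepsilon_x/40$. For every $\mu$, Lemma 7 also gives

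$$\sum_{x\text{ relevant at step }h}\frac{w^\mu(x)}{\hat W(x)}\le2(\hat C_h-1)+1\le2\hat C_h.$$

Let $b(x)=\varepsilon_x+\hat\varepsilon_x$ for relevant states, and $b(x)=H$ otherwise. Then

$$\max_\mu\sum_xw^\mu(x)b(x)\le\varepsilon/8+2\beta+3\beta\le\varepsilon/4.\tag{9}$$

*Good events.* Let $j_x$ be the largest $j\ge0$ with $2^{-j}g(x)\ge\iota$, or zero if there is none. Then $2^{-j_x}\le2\iota/g(x)$. With probability at least $0.99$, the following hold at all relevant states.

1. The set $U_{j_x}$ contains a good action.
2. We have $\sum_{a\in U_{j_x}}\gamma(x,a)^{-2}\lesssim g(x)^{-1}\sum_a\gamma(x,a)^{-2}$.
3. In every race and every round $2\le i\le B$, all empirical means are accurate to $c_i$, and $c_i\lesssim\sigma(x)/\sqrt i+H/i$.
4. Each draw in these rounds takes at most $\lceil\iota/\hat W(x)\rceil$ episodes.

Items 1 and 2 follow from Chernoff's bound and (8). Item 3 follows from the bounds stated above, conditionally on the policy already chosen at later steps. Item 4 holds because $w^{\mu_x}(x)\ge\hat W(x)$. The union bound covers polynomially many events, each of probability $O(e^{-\iota})$.

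*Induction.* We prove by backward induction that every relevant $x$ has a good action $a^\circ(x)$ with

$$Q^\pi(x,\pi(x))\ge Q^\pi(x,a^\circ(x))-\hat\varepsilon_x.\tag{10}$$

Write $D=V^*-V^\pi$. Inequality (10) implies $D(x)\le b(x)+P_{x,a^\circ(x)}D$. At irrelevant states this holds for any choice of $a^\circ(x)$.

Suppose (10) holds after step $h$, and let $x$ be relevant at step $h$. Consider the policy that reaches $x$ with probability $W(x)$, plays $a$, and follows $a^\circ$ afterwards. Unrolling the recursion along this policy and using (9) gives $W(x)P_{x,a}D\le\varepsilon/4$.

Every good action therefore has $Q^\pi$-value at least $V^*(x)-3\varepsilon/(8W(x))$. Since $Q^\pi\le Q^*$, an action with $\Delta(x,a)>\varepsilon/W(x)$ trails every good action by at least $\Delta(x,a)/2$.

Now consider a race on a set $U$ that contains a good action. The best action of $U$ is never removed, and the winner is within $\hat\varepsilon_x$ of it. An action that trails the best by $d$ is removed once $4c_i<d$. Each action $a$ is drawn $\lesssim1+\sigma^2(x)/\gamma(x,a)^2+H/\gamma(x,a)$ times, by the following cases.

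- If $\Delta(x,a)>\varepsilon/W(x)$, then $a$ trails by at least $\gamma(x,a)/2$.
- If $\gamma(x,a)=\varepsilon_x$, the bound follows from the stopping rule and $\hat\varepsilon_x\ge\varepsilon_x/40$.
- Otherwise $a=\pi^*(x)$, and every other action trails by at least $\gamma(x,a)/2$. The race ends once they are removed.

Each draw costs $\lesssim1/W(x)$ episodes. Since $W(x)\ge\eta$ and $\gamma(x,a)\ge\varepsilon_x$, the race costs

$$\lesssim\frac{\sigma^2(x)}{W(x)}\sum_{a\in U}\gamma(x,a)^{-2}+R\tag{11}$$

episodes. By items 1 and 2, the race on $U_{j_x}$ finishes within $\tau$ episodes if it is started. The first race to finish therefore uses a superset of $U_{j_x}$. This proves (10).

*Conclusion.* Unrolling from the initial distribution gives $\Delta(\pi)\le\varepsilon/4$. If $T(x)\le T^*$, then (11) shows that the race on all actions finishes, at cost $\lesssim T(x)+R$. In all cases the cost at $x$ is at most $(2+\log_2A)\tau\lesssim T^*+R$. The total cost is $\lesssim\mathcal G(\varepsilon)+K/\varepsilon$, and the failure probability is at most $0.02<e^{-2}$. ∎

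### E.2 The cost of selection

**Lemma 10.** $\rho(\varepsilon)\le128\,\mathcal G(\varepsilon)+32H/\varepsilon$.

*Proof.* The function (3) for $(\pi,\pi')$ is the difference of those for $(\pi,\pi^*)$ and $(\pi',\pi^*)$. Averaging two designs therefore gives $\mathcal V^*(\pi,\pi')\le4\mathcal V^*(\pi,\pi^*)+4\mathcal V^*(\pi',\pi^*)$. So it suffices to show that

$$\mathcal V^*(\pi,\pi^*)\le16\,\mathcal G(\varepsilon)(\Delta(\pi)+\varepsilon)^2+8H\Delta(\pi).\tag{12}$$

Write $w^*=w^{\pi^*}$, $D=V^*-V^\pi$ and $\nu(z)=\mathrm{Var}_z(r+V^*(y))$. For the policies $\pi$ and $\pi^*$,

$$v(z)\le2(w^\pi(z)-w^*(z))^2\nu(z)+2w^\pi(z)^2\mathrm{Var}_z(D).$$

For the second term, the identity $D(x)=\Delta(x,\pi(x))+P_{x,\pi(x)}D$ gives

$$\sum_zw^\pi(z)\mathrm{Var}_z(D)\le\sum_xw^\pi(x)\big[D(x)^2-(P_{x,\pi(x)}D)^2\big]\le2H\Delta(\pi).$$

For the first term, let $\omega_x$ be the occupancy obtained by starting at $x$, playing $\pi(x)$, and then following $\pi^*$. Define $\omega_x^*$ in the same way with first action $\pi^*(x)$. The performance difference lemma for indicator rewards gives

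$$w^\pi-w^*=\sum_xw^\pi(x)(\omega_x-\omega_x^*).$$

By the law of total variance, $\sum_z(\omega_x+\omega_x^*)(z)\nu(z)\le2\sigma^2(x)$. So only the states in $X=\{x:\pi(x)\ne\pi^*(x),\ \sigma(x)>0\}$ affect pairs with $\nu(z)>0$. If $X$ is empty, the first term vanishes.

Otherwise, for $x\in X$ put $\gamma_x=\gamma(x,\pi(x))$ and $t_x=\sigma^2(x)/(W(x)\gamma_x^2)$. By (8), $t_x\le T(x)/g(x)\le\min\{T(x),T^*\}$. Hence $t:=\sum_{x\in X}t_x\le\mathcal G(\varepsilon)$.

Consider the following policy. It picks $x\in X$ with probability $t_x/t$ and reaches it with probability $W(x)$. There it plays $\pi(x)$ or $\pi^*(x)$ with equal probability, and then follows $\pi^*$. Its occupancy satisfies $\lambda\ge\sum_{x\in X}\frac{t_xW(x)}{2t}(\omega_x+\omega_x^*)$. Applying Cauchy–Schwarz at each $z$,

$$\sum_z\frac{(w^\pi(z)-w^*(z))^2\nu(z)}{\lambda(z)}\le\sum_{x\in X}\frac{2t\,w^\pi(x)^2}{t_xW(x)}\cdot2\sigma^2(x)=4t\sum_{x\in X}w^\pi(x)^2\gamma_x^2\le4t(\Delta(\pi)+\varepsilon)^2.$$

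The last step uses $\gamma_x\le\Delta(x,\pi(x))+\varepsilon_x$ on $X$. The design $(\lambda+w^\pi)/2$ now gives (12). ∎

### E.3 Completing the proof

Theorem 1 of Zhang et al. (2024) states the following for every $n\ge1$ and $\delta\in(0,1)$. With $m$ actions, MVP has regret $O\big(\sqrt{SmH^3n\log^5(SmHn/\delta)}\big)$ over $n$ episodes, with probability at least $1-\delta$. MVP plays deterministic policies. Taking $\delta=1/(2n)$, its expected regret is $\lesssim\sqrt{SmH^3n}$.

**Lemma 11.** *Some proposer SUBSAMPLE$(m)$ satisfies the hypothesis of Theorem 3.2 with $\ell=2$ and $N\lesssim H^3S/(\alpha(\varepsilon)\varepsilon^2)$.*

*Proof.* Let $\mu$ be the policy in the definition of $\alpha=\alpha(\varepsilon)$, and let $G(x)$ be its support at $x$. Let $m$ be the least power of two above $\alpha^{-1}\log(100SH)$. Taking $N\ge m$, we may assume $m\le B$.

Extend the draws at each state to an infinite sequence, and let $\pi^\circ(x)$ be the first draw that lies in $G(x)$. These actions are independent and uniform on the sets $G(x)$. An episode visits each $x$ at most once, so $\mathbb E\Delta(\pi^\circ)=\Delta(\mu)\le\varepsilon/100$. Thus $\Delta(\pi^\circ)\le\varepsilon/4$ with probability at least $0.96$. The sub-MDP contains $\pi^\circ$ with probability at least $1-SHe^{-\alpha m}\ge0.99$.

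For $n\ge\Lambda H^3Sm/\varepsilon^2$, the expected suboptimality of the output within the sub-MDP is at most $\varepsilon/100$. It is therefore at most $\varepsilon/4$ with probability at least $0.96$. The total failure probability is at most $0.09<e^{-2}$. ∎

*Proof of Theorem 3.3.* TOP has polylogarithmically many proposers, so Theorem 3.2 applies. Lemmas 9 and 10 give $N+2\kappa(\varepsilon)\lesssim\mathcal G(\varepsilon)+K/\varepsilon$. Lemma 11 and the bound $\kappa(\varepsilon)\le H^2/\varepsilon^2$ give $N+2\kappa(\varepsilon)\lesssim H^3S/(\alpha(\varepsilon)\varepsilon^2)$. Taking the better of the two and using (4) proves the error bound.

Every optimization in TOP is a dynamic program, except for line 4 of DESIGN. That line is a convex minimization over the flow polytope of $\underline P$, with denominators at least $1/k$. It can be solved within a factor two in polynomial time. ∎

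### E.4 The examples of Remark 3

Let $H=2$, $S\ge2$ and $\varepsilon\le1/8$, and let $A$ be a multiple of $2S$. The initial state is fixed and gives no reward. Its actions lead deterministically to the $S$ states of step 2, with $A/S$ actions for each. The $SA$ pairs at step 2 have Bernoulli rewards with means in $[\frac12-2\varepsilon,\frac12]$. A deterministic policy selects one of these pairs.

Suppose a learner stops within $N$ episodes with probability at least $3/4$. By averaging, some pair is visited at most $2N/(SA)$ times in expectation during these episodes, and is also selected with probability at most $2/(SA)\le1/4$.

Raise the mean of this pair to $\frac12+2\varepsilon$. It becomes the only ε-good choice, and the KL divergence over $N$ episodes is $O(N\varepsilon^2/(SA))$. In the original MDP, the learner stops by episode $N$ and selects another pair with probability at least $1/2$. For any event $E$,

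$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathbb P(E)\log(1/\mathbb P'(E))-\log2.\tag{13}$$

So the error probability in the modified MDP is at least $\frac14\exp(-O(N\varepsilon^2/(SA)))$.

*First example.* At each state of step 2, give half of the actions mean $\frac12$ and the rest mean $\frac12-2\varepsilon$. Then $\alpha(\varepsilon)\ge1/2$, so $\mathcal H(\varepsilon)=O(S/\varepsilon^2)$. A PAC algorithm must also be correct in the modified MDP. For $\delta\le e^{-4}$ it therefore needs $N=\Omega(SA\varepsilon^{-2}\log(1/\delta))$ on the original one.

*Second example.* Start with all means equal to $\frac12$, and take $N=B$. In each modified MDP, all but two reachable states have $g(x)=A$, so $\sum_xT(x)/g(x)=O(A/\varepsilon^2)$. Yet every learner has error exponent $O(B\varepsilon^2/(SA))$ on one of these MDPs. For small $\varepsilon$, this discrepancy of a factor $S$ cannot be absorbed by the term $K/\varepsilon$.

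## F Proof of Proposition 4 and Theorem 3.4

*Proof of Proposition 4.* Let $\pi,\pi'$ attain $\rho=\rho(\varepsilon)$, and put $\Gamma=\Delta(\pi)+\Delta(\pi')+\varepsilon$.

Let $\lambda_1\in\Omega$ be the learner's average occupancy over its first $N$ episodes in $\mathcal M$, padded arbitrarily if it stops earlier. Let $\lambda_2$ be the average, over $z\in Z$, of an occupancy that maximizes the probability of $z$. Put $\lambda=(\lambda_1+\lambda_2)/2$. Then $w^\mu(z)\le6SH\lambda(z)$ for every policy $\mu$ and every $z\in Z$.

Write $\mathcal V=\mathcal V(\lambda)\ge\rho\Gamma^2$, and set

$$t=\frac{4\Gamma}{\mathcal V}\le\frac4{\rho\varepsilon}\le\frac1{300K}.$$

By (3), we can write $\psi_z(r,y)=\psi_z^R(r)+\psi_z^P(y)$ with both parts centered. Each part is a conditional expectation of $\psi_z$, so it is bounded by $H\lambda_0(z)\le12SH^2\lambda(z)$.

Define $\mathcal M_\pm$ as follows. For each $z\in Z$, multiply $R_z$ by the density $1\pm t\psi_z^R/\lambda(z)$, and multiply $P_z$ by the density $1\pm t\psi_z^P/\lambda(z)$. These densities are within $12SH^2t\le1/2$ of one. The bound on $t$ gives item 1.

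Let $X$ be centered with $|X|\le1/2$. Then $-\mathbb E\log(1+X)$, $\mathbb E(\sqrt{1+X}-1)^2$ and $(\mathbb E[rX])^2$ are all at most $\mathbb EX^2$. So both the KL divergence at $z$ and the quantity $d_z^2$ of Lemma 6 are at most $t^2v(z)/\lambda(z)^2$. The chain rule gives item 3:

$$\mathrm{KL}(\mathbb P_{\mathcal M}\|\mathbb P_{\mathcal M_\pm})\le2Nt^2\mathcal V=32N\Gamma^2/\mathcal V\le32N/\rho.$$

For any policy $\mu$, define

$$G(\mu)=t\sum_{z\in Z}\frac{w^\mu(z)}{\lambda(z)}\,\mathbb E\big[\psi_z\cdot(r+V^\mu(y))\big].$$

By Lemma 6, the value of $\mu$ in $\mathcal M_\pm$ differs from $V_0^\mu\pm G(\mu)$ by at most $18SH^4t^2\mathcal V\le\Gamma/4$. By (3), $G(\pi)-G(\pi')=t\mathcal V=4\Gamma$.

Compare $\mu$ with $\pi$ in $\mathcal M_+$, and with $\pi'$ in $\mathcal M_-$. The terms $\pm G(\mu)$ cancel, so the two suboptimalities of $\mu$ sum to at least

$$V_0^\pi+V_0^{\pi'}-2V_0^\mu+4\Gamma-\Gamma\ge2\Gamma+\varepsilon>2\varepsilon.$$

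This proves item 2. ∎

*Proof of Theorem 3.4.* The number of proposers remains polylogarithmic, so the proof of Theorem 3.3 is unaffected.

Choose a power of two $\varepsilon'\in(\varepsilon/4,\varepsilon/2]$. Let $\ell\in[4,\log(1/\delta)]$ be a power of two. The assumption on $B$ places both numbers in the grid. Put $N=N_{\mathsf A}(\varepsilon,e^{-\ell})$.

With budget at least $N$, the proposer $\mathsf A(\varepsilon',e^{-\ell})$ returns an $(\varepsilon/2)$-good policy with probability at least $1-2e^{-\ell}\ge1-e^{-\ell/2}$.

We next bound the cost of selection. Suppose $\rho(\varepsilon')\ge1200K/\varepsilon'$, and apply Proposition 4 to this run of $\mathsf A$ at accuracy $\varepsilon'$. Let $E_\pm$ be the event that it stops within $N$ episodes with a policy that is not $\varepsilon'$-good in $\mathcal M_\pm$.

By item 2, one of these two events has probability at least $(1-e^{-4})/2>0.49$ under $\mathcal M$. By item 1 and the correctness of $\mathsf A$, it has probability at most $e^{-\ell}$ under the corresponding $\mathcal M_\pm$. Item 3 and (13) give

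$$32N/\rho(\varepsilon')\ge0.49\,\ell-\log2\ge\ell/4.$$

So either $\rho(\varepsilon')<1200K/\varepsilon'$ or $\rho(\varepsilon')\le128N/\ell$. Since $\rho(\varepsilon)\le\rho(\varepsilon')$, in both cases $\ell\kappa(\varepsilon)=O(N+\ell K/\varepsilon)$.

Theorem 3.2, applied with $\ell/2$, now gives

$$\mathbb P(\Delta(\hat\pi)>\varepsilon)\le\exp\Big(\frac\ell2-\frac{\ell B}{\Lambda(N+\ell K/\varepsilon)}\Big).$$

For the first term of the minimum, take the largest admissible $\ell$. Then $\ell>\frac12\log(1/\delta)$ and $N\le N_{\mathsf A}(\varepsilon,\delta)$. For the second term, take $\ell=4$. In each case the assumed budget makes the right side at most $\delta$. ∎
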